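\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\vskip 1ex}
\def\EqIM{\text{EqIM}}
\def\Id{\text{Id}}
\def\Diag{\text{Diag}}
\def\e{{\rm e}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\ER{\exists\mathbb{R}}
\def\AR{\forall\mathbb{R}}

\begin{document}

\title{\bf Generic Uniqueness and $\ER$-Completeness\\ of Inverse MDP Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we know how likely each action is, given where it led one and two steps later. Do we then know the dynamics, and can we compute them? Hutter and Hansen showed that the 1-step inverse model $p(a|ss')$ alone needs at least as many actions as states, and conjectured that the 2-step problem is NP-hard. We prove that two actions suffice: $p(a|ss')$ and $p(a|ss'')$ determine almost every MDP, for any number $d$ of states and even if the policy is unknown. We also prove the conjecture, in a stronger form. Consistency of 1- and 2-step inverse models is complete for the existential theory of the reals, and uniqueness is complete for its complement, already for two actions, uniform policy, and strictly positive probabilities. Consistency remains this hard when longer horizons are supplied. Finally, the horizons below $2d^2$ always determine all longer ones, and the quadratic order is optimal.
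\end{abstract}

{\small\setcounter{tocdepth}{1}\tableofcontents}

\begin{center}\small{\bf Keywords}\\
inverse models; identifiability; existential theory of the reals; stochastic matrix roots.
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Take a reward-free MDP with $d$ states, $k$ actions, forward model $p(s'|sa)$, and policy $\pi(a|s)$. Its \emph{$i$-step inverse model} is the distribution of the actions taken, or of just the first one, given the start state and the state reached $i$ steps later.

\paragraph{Motivation.}
Inverse models are used to plan and to learn state representations, and short horizons are the cheapest to learn. It is therefore useful to know when short horizons fix the long ones, or the forward model itself. Hutter and Hansen \cite{HH22} began the systematic study of this question. For one step it is linear algebra. For two steps it becomes a system of quadratic matrix equations, whose generic behaviour and complexity they left open.

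\paragraph{Main questions and answers.}
\begin{center}\em
Do the 1-step and 2-step inverse models determine the dynamics,\\ and how hard is it to find out?
\end{center}
\begin{itemize}\itemsep=0ex
\item \emph{Uniqueness.} The uniqueness criterion of \cite[Prop.~1]{HH22} requires $k\ge d$. For two steps, \cite[App.~F]{HH22} obtains local uniqueness under a rank condition that was checked numerically. Theorem~\ref{thm:generic} gives global uniqueness for almost every MDP, for all $k\ge2$ and all $d$.
\item \emph{Complexity.} \cite[Prop.~2]{HH22} shows NP-hardness of a matrix problem resembling the 2-step problem, and \cite[Conj.~3]{HH22} predicts it for the problem itself. Theorem~\ref{thm:hard} proves the conjecture, determines the exact complexity of the decision problems, and answers all four parts of the open problem in \cite[App.~M]{HH22}. Theorem~\ref{thm:allhard} extends the hardness of consistency to all longer horizons.
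\item \emph{Horizon.} The examples in \cite[App.~J]{HH22} of MDPs that agree up to horizon $i$ but not beyond use $d\ge2^i$ states. Theorem~\ref{thm:horizon} shows that the least possible number is $\Theta(\sqrt i)$.
\end{itemize}

\paragraph{(Un)Related work.}
We know of no progress on these questions since \cite{HH22}. Later theory for multi-step inverse models \cite{Lamb22,LSZ24} concerns learning a state encoder when the controllable dynamics are deterministic. In that setting Levine, Stone and Zhang \cite{LSZ24} also find a quadratic horizon, for a different purpose. Recent identifiability results for transition kernels start from $Q$-values \cite{Let26} or optimal actions \cite{Bat26}.

The closest work in technique is by Bausch and Cubitt \cite{BC16}, who proved that deciding whether a stochastic matrix has a stochastic square root is NP-hard. From them we take the idea of storing truth values in the signs of roots of distinct eigenvalues, and clauses in the non-negativity of entries. Their matrices are singular and our reduction needs invertible ones, so we give a new construction. It also stores real numbers, in double eigenvalues. Other borrowed tools are credited where they are used.

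\paragraph{Contents.}
Section~\ref{sec:form} fixes notation and lists the results we quote. Section~\ref{sec:unique} proves generic uniqueness, Section~\ref{sec:cc} settles the complexity of the 2-step problem, and Section~\ref{sec:long} treats longer horizons. Section~\ref{sec:conc} says what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Formal Setup and Preliminaries}\label{sec:form}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Notation.}
We mostly follow \cite{HH22}. The symbols $\odot$ and $\oslash$ denote entrywise product and quotient, and bind more weakly than the matrix product. $\Id$ is the identity matrix, $\one$ the all-one column vector, and $\e_s$ a unit column vector. \emph{Positive} means entrywise positive. \emph{Stochastic} means non-negative with unit row sums.

A \emph{stochastic root} of $V$ is a real stochastic $P$ with $P^2=V$. A positive stochastic $V$ has a unique stationary distribution $\mu$, a positive row vector. Every stochastic root $P$ of such a $V$ satisfies
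\begin{equation}\label{eq:mu}
  \mu P=\mu,
\end{equation}
because $(\mu P)V=\mu VP=\mu P$.

\paragraph{Matrix form.}
An MDP with its policy is a tuple $M$ of non-negative $d\times d$ matrices $M^a_{ss'}=\pi(a|s)p(s'|sa)$, $a\in\{0,\dots,k-1\}$, whose sum $M^+$ is stochastic. For a word $w=a_1\dots a_i$ let $M^w:=M^{a_1}\cdots M^{a_i}$. The $i$-step inverse model and its first-action version are
\[
  B^w:=M^w\oslash(M^+)^i \qquad\text{and}\qquad B^{a+\dots+}:=M^a(M^+)^{i-1}\oslash(M^+)^i .
\]
We write $\EqIM(ia)$, respectively $\EqIM(i+)$, if two MDPs $M$ and $W$ have the same such model. As in \cite{HH22}, an entry $0/0$ is undefined, and equal models must be undefined in the same places. So $\EqIM(1a)$ forces $M^+$ and $W^+$ to have the same support.

If $B^a$ is defined everywhere, an MDP $W$ with this 1-step model is $W^a=B^a\odot J$ for a positive stochastic $J=W^+$. For $k=2$, it has 2-step model $B^{a+}$ if and only if
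\begin{equation}\label{eq:main}
  B^{0+}\odot J^2=(B^0\odot J)\,J .
\end{equation}
This is the equation of the open problem in \cite[App.~M]{HH22}, where $J$ may also have zeros.

\paragraph{The questions.}
\emph{Consistency} asks whether given rational inverse models come from some MDP. The uniqueness questions ask about a given $M$. We keep their numbers from \cite{HH22}:
\begin{itemize}\itemsep=0ex
\item[(ii)] Do $B^a$ and $B^{aa'}$ determine $M$?
\item[(iv)] Do $B^a$ and $B^{aa'}$ determine $B^w$ for all words $w$?
\item[(vi)] Do $B^a$ and $B^{a+}$ determine $B^{a++}$?
\end{itemize}
In each question the policy may be given or unknown.

\paragraph{Quoted results.}
$\ER$ is the class of problems that reduce in polynomial time to the solvability over $\R$ of a Boolean combination of integer polynomial equations and inequalities. $\AR$ consists of their complements, and $\text{NP}\subseteq\ER\subseteq\text{PSPACE}$. We use three results.
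\begin{itemize}\itemsep=0ex
\item[(F1)] \cite[Thm.~7 and its proof]{AAM18} It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[\frac12,2]$. This problem is called ETR-INV. The same holds for the forms $x=1$, $x+y=z$, $xy=z$ over $\R$.
\item[(F2)] \cite[special case of Thm.~1]{JPT13} Let $F$ be an integer polynomial of degree at most 4 in $\nu\ge2$ variables, with coefficients of absolute value at most $h$, where $h\ge6\nu$. Its minimum on $[\frac12,2]^\nu$ is zero or has absolute value at least $(16h4^\nu)^{-\nu8^\nu}$.
\item[(F3)] \cite{VV86} If a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3CNF formula, then $\text{NP}=\text{RP}$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generic Uniqueness of Inverse MDP Models}\label{sec:unique}
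%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Equation \eqref{eq:main} has $d^2$ entries and $J$ has $d(d-1)$ free parameters, so there is exactly one row of equations to spare. We show that any $d-1$ rows leave only countably many candidates. The spare row has coefficients that occur nowhere else, and almost surely it tells the candidates apart. Using a spare generic equation in this way is a familiar device in identifiability proofs.

\begin{theorem}[Two actions and two steps almost surely suffice]\label{thm:generic}
Let $k\ge2$ and $d\ge1$, and fix any positive policy $\pi$. For Lebesgue-almost every forward model, $M$ is the only MDP, with any policy, that has the inverse models $B^a$ and $B^{a+}$ of $M$. In particular (ii), (iv) and (vi) hold almost surely.
\end{theorem}

\begin{proof}
Assume $d\ge2$, and let $\cal P$ be the $d(d-1)$-dimensional set of positive stochastic matrices. For $P\in\cal P$ and $C\in\R^{d\times d}$ define
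\[
  \beta^P_{sut}:=\frac{P_{su}P_{ut}}{[P^2]_{st}},\qquad \Phi_C(P)_{st}:=\sum_u C_{su}\,\beta^P_{sut}.
\]
Then $B^{0+}=\Phi_{B^0}(M^+)$. Row $s$ of $\Phi_C$ involves only row $s$ of $C$. Fix a state $r$, and let $\Psi:{\cal P}\to\R^{(d-1)\times d}$ be $\Phi_C$ with row $r$ deleted. It depends only on $C'$, the matrix $C$ with row $r$ deleted.

\emph{Step 1: The Jacobian determinant of $\Psi$ is not identically zero.}
Take $C=\Id$, so that $\Phi_C(P)_{st}=P_{ss}P_{st}/[P^2]_{st}$, and take $P=\one\one^\top/d$. Let $\Delta$ be a tangent direction, so $\Delta\one=0$, and let $m$ be the mean of its rows. The derivative of $\Phi_C(P)_{st}$ in direction $\Delta$ is
\[
  \Delta_{ss}+\Delta_{st}-m_t .
\]
Suppose it vanishes for all $s\ne r$ and all $t$. Summing over $t$ gives $\Delta_{ss}=0$, so each row $s\ne r$ of $\Delta$ equals $m$. Since $m$ is the mean, row $r$ equals $m$ too. Now $m_s=\Delta_{ss}=0$ for $s\ne r$, and $m\one=0$. Hence $\Delta=0$.

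\emph{Step 2: Almost every fibre is countable.}
The Jacobian determinant is a non-zero rational function of $(C',P)$. So for almost every $C'$, the critical points of $\Psi$ form a null set. Fix such a $C'$. By Sard's theorem the critical values form a null set. Their preimage is null as well, since $\Psi$ is a local diffeomorphism away from the critical points. For almost every $P$, the fibre
\[
  {\cal F}:=\{Q\in{\cal P}:\Psi(Q)=\Psi(P)\}
\]
therefore contains only regular points. It is then discrete, hence countable.

\emph{Step 3: The spare row.}
The fibre $\cal F$ does not depend on the row $C_{r\cdot}$. If $Q\in\cal F$ and $\beta^Q_{r\cdot\cdot}\ne\beta^P_{r\cdot\cdot}$, then the remaining equations
\[
  \sum_u C_{ru}(\beta^Q_{rut}-\beta^P_{rut})=0\qquad\forall t
\]
confine $C_{r\cdot}$ to a proper subspace. A countable union of proper subspaces is null. Consider the set of pairs $(C,P)$ for which some $Q\in\cal P$ has $\Phi_C(Q)=\Phi_C(P)$ and $\beta^Q_{r\cdot\cdot}\ne\beta^P_{r\cdot\cdot}$. It is semialgebraic, hence measurable, and by Fubini's theorem it is null. This holds for each $r$. So for almost all $(C,P)$, the equality $\Phi_C(Q)=\Phi_C(P)$ implies $\beta^Q=\beta^P$.

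\emph{Step 4: $\beta^Q=\beta^P$ implies $Q=P$.}
Let $\rho:=Q\oslash P$. Then $\rho_{su}\rho_{ut}$ does not depend on $u$, so $\rho_{su}\rho_{u1}=\rho_{s1}\rho_{11}$. With $v_s:=1/\rho_{s1}$ and $\lambda:=\rho_{11}$ this says $Q_{su}=\lambda P_{su}v_u/v_s$. Unit row sums give $\lambda Pv=v$. The largest and smallest entries of $v$ show that $\lambda=1$. As $P$ is positive, $v$ is then constant, so $Q=P$.

\emph{Step 5: Fixing the policy.}
We have shown that
\[
  {\cal E}:=\{(C,P):\Phi_C(Q)=\Phi_C(P)\text{ for some }Q\in{\cal P}\setminus\{P\}\}
\]
is null. It is invariant under $C\mapsto C+b\one^\top$ for $b\in\R^d$, because this only adds $b\one^\top$ to $\Phi_C$. Let ${\cal A}:=\{(P,R)\in{\cal P}\times\R^{d\times d}:R\one=\pi(0|\cdot)\}$. The map
\[
  (P,R,b)\mapsto(R\oslash P+b\one^\top,\;P)
\]
is a diffeomorphism from ${\cal A}\times\R^d$ onto $\R^{d\times d}\times\cal P$. Its inverse is found from $b=(C\odot P)\one-\pi(0|\cdot)$. By invariance the preimage of $\cal E$ has the form ${\cal E}_\pi\times\R^d$, so ${\cal E}_\pi$ is null in $\cal A$.

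For $k\ge2$, the map $M\mapsto(M^+,M^0)$ is an affine surjection from the real tuples with $M^a\one=\pi(a|\cdot)$ onto the affine hull of $\cal A$. Hence almost every $M$ with policy $\pi$ is positive and has $(B^0,M^+)\notin\cal E$. If $W$ shares $B^a$ and $B^{a+}$ with such an $M$, then $W^+\in\cal P$ and $\Phi_{B^0}(W^+)=\Phi_{B^0}(M^+)$. So $W^+=M^+$, and $W^a=B^a\odot W^+=M^a$.
\end{proof}

Neither ``two'' can be lowered. With one action the inverse models of a positive MDP carry no information, and one step fails for positive MDPs whenever $k<d$ \cite[Prop.~1]{HH22}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational Complexity}\label{sec:cc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The parts of the next theorem are lettered as in the open problem of \cite[App.~M]{HH22}.

\begin{theorem}[Complexity of the 2-step problem]\label{thm:hard}
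The following hold already for $k=2$ and 1- and 2-step models with all entries at least $\frac1{16}$. The 2-step data may be $B^{aa'}$ or $B^{a+}$, and the policy may be unknown or known to be uniform.
\begin{itemize}\itemsep=0ex
\item[(a)] Consistency is $\ER$-complete.
\item[(b)] Given a positive rational $M$, each of (ii), (iv), (vi) is $\AR$-complete.
\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given consistent data, finds a matrix within entrywise distance $d^{-5}$ of $W^+$ for some solution $W$.
\item[(d)] Unless $\mathrm{NP}=\mathrm{RP}$, none does so under the promise that the solution is unique.
\end{itemize}
The hardness statements also hold for equation \eqref{eq:main} with zeros allowed in $J$.
\end{theorem}

The proof has three parts. We first turn inverse models into stochastic roots, then stochastic roots into linear inequalities on small involutions, and finally show that such inequalities can do real arithmetic.

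\paragraph{From inverse models to stochastic roots.}
We use a 1-step model which says only that action 0 favours a marked state 0. The 2-step model then reveals the probability that the middle state was 0, and this turns out to fix $J^2$.

Let $V$ be a positive, invertible, stochastic $n\times n$ matrix with stationary distribution $\mu$. On the states $\{0,1,\dots,n\}$ define
\begin{equation}\label{eq:data}
  B^0_{st}:=\begin{cases}\frac34&t=0\\ \frac14&t\ge1\end{cases}
  \qquad
  R_{st}:=\begin{cases}\frac12&s=0\text{ or }t=0\\ \frac{\mu_t}{\mu_t+V_{st}}&s,t\ge1\end{cases}
  \qquad
  B^{0+}_{st}:=\tfrac14+\tfrac12R_{st}.
\end{equation}
Put $B^1:=1-B^0$, $B^{1+}:=1-B^{0+}$ (entrywise), and $B^{aa'}:=B^{a+}\odot B^{a'}$. All entries of these models are at least $\frac1{16}$. For an $n\times n$ matrix $P$ let
\[
  \hat P:=\frac12\begin{pmatrix}1&\mu\\ \one&P\end{pmatrix}.
\]

\begin{proposition}[Marking one state]\label{prop:mark}
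For the data \eqref{eq:data}, the stochastic solutions of \eqref{eq:main} are exactly the matrices $J=\hat P$ with $P$ a stochastic root of $V$. For positive such $P$, the MDP $W^a=B^a\odot\hat P$ has uniform policy and inverse models $B^a$, $B^{a+}$, $B^{aa'}$. Its model $B^{a++}$ determines $P$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:main} reads
\begin{equation}\label{eq:mark}
  R_{st}[J^2]_{st}=J_{s0}J_{0t}\qquad\forall s,t.
\end{equation}
Let
\[
  x:=\tfrac12(1,\mu),\qquad T:=\frac14\begin{pmatrix}2&2\mu\\ 2\cdot\one&\one\mu+V\end{pmatrix},
  \qquad\text{so that}\quad R_{st}T_{st}=\tfrac12x_t .
\]
If $P$ is a stochastic root, then $\hat P^2=T$ by \eqref{eq:mu}, so $\hat P$ satisfies \eqref{eq:mark}.

Conversely, let $J$ be stochastic and satisfy \eqref{eq:mark}. Summing over $t$ shows $J_{s0}>0$ for all $s$, and $J_{00}=\frac12$. The case $t=0$ now says that the column $c:=J_{\cdot0}$ satisfies $Jc=c$. So each $c_s$ is an average of entries of $c$ that gives positive weight to $c_0$. Taking $s$ where $c$ is largest, and where it is smallest, yields $\max c=c_0=\min c$. Hence $J_{s0}=\frac12$ for all $s$.

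Now \eqref{eq:mark} gives $[J^2]_{st}=T_{st}y_t$ with $y_t:=J_{0t}/x_t$ and $y_0=1$. Both $J^2$ and $T$ have unit row sums, so $T(y-\one)=0$. For $z:=(y_t-1)_{t\ge1}$ this means $\mu z=0$ and $(\one\mu+V)z=0$. Since $V$ is invertible, $z=0$. Thus $J=\hat P$ for a stochastic $P$, and $J^2=T$. The lower right block gives $P^2=V$.

The policy of $W$ is $\pi(0|s)=\frac34\cdot\frac12+\frac14\cdot\frac12=\frac12$. Because $B^{a'}_{st}$ depends only on $t$, we have $W^aW^{a'}=W^aJ\odot B^{a'}$, so the full 2-step model is $B^{aa'}$. Finally $W^0=\frac14(J+\one\e_0^\top)$ and $\e_0^\top J^2=x$, so
\[
  B^{0++}_{st}=\tfrac14+\tfrac14\,x_t/[J^3]_{st}.
\]
This determines $J^3$, whose lower right block is $\frac18(3\cdot\one\mu+PV)$. As $V$ is invertible, it determines $P$.
\end{proof}

\paragraph{From stochastic roots to involutions.}
An \emph{involution system} consists of unknown real blocks $Y=(Y_1,\dots,Y_q)$, each $1\times1$ or $2\times2$, and affine forms $\ell_1,\dots,\ell_m$ in their entries. We require that
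\begin{itemize}\itemsep=0ex
\item all coefficients and constant terms are integers in $[-10,10]$,
\item each form involves at most one entry of each block, and
\item the \emph{box forms} $3+y$ and $3-y$ are present for every entry $y$.
\end{itemize}
A \emph{solution} satisfies $Y_j^2=\Id$ and $\ell_i(Y)\ge0$ for all $j$ and $i$. It is \emph{strict} if all $\ell_i(Y)>0$.

\begin{proposition}[Encoding involution systems]\label{prop:root}
From an involution system one can compute in polynomial time a positive, invertible, stochastic rational matrix $V$ and a rational affine map $Y\mapsto P(Y)$ with these properties. The stochastic roots of $V$ are exactly the $P(Y)$ with $Y$ a solution. If $Y$ is strict, $P(Y)$ is positive. Each entry $y$ of $Y_j$ appears at a known position of $P(Y)$ as $\varepsilon(1+\tau jy)$, where
\[
  \tau:=\frac1{200m},\qquad \varepsilon:=\frac1{200m^3}.
\]
\end{proposition}

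\begin{proof}
\emph{Step 1: A family with constant square.}
Let $X:=\tau\,\Diag(Y_1,2Y_2,\dots,qY_q)$, of size $g\times g$. The box forms ensure $q\le g\le m/2$. If all $Y_j^2=\Id$, then $X^2$ is the fixed diagonal matrix $D$ whose $j$th block is $\tau^2j^2\Id$. Let
\[
  \Lambda:=\Diag(5,\dots,m+5),\qquad \Lambda':=\Diag(m+6,\dots,2m+5).
\]
We define $A\in\R^{(m+1)\times g}$, $\Gamma\in\R^{g\times m}$ and $E\in\R^{(m+1)\times m}$, numbering the rows of $A$ and $E$ from 0. Suppose $\ell_i$ contains the term $\sigma y$, where $y$ is the entry of $Y_j$ located at position $(u,v)$ of $X$. Then set $A_{iu}:=\tau\sigma/j$ and $\Gamma_{vi}:=\tau$. Set $E_{ii}:=-1+\tau^3\ell_i(0)$ for $i\ge1$. All other entries are zero, except that row 0 of $A$ is chosen to make $\one^\top A=-\one^\top$. Since $X$ is block diagonal and each form uses at most one entry per block,
\begin{equation}\label{eq:test}
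  [AX\Gamma+E]_{ii}=-1+\tau^3\ell_i(Y)\qquad(1\le i\le m).
\end{equation}
Define the following matrix of size $N:=2m+1+g\le3m$:
\[
  G(Y):=\begin{pmatrix}\Lambda&AX-\Lambda A&AX\Gamma+E\\ 0&X&X\Gamma-\Gamma\Lambda'\\ 0&0&\Lambda'\end{pmatrix}.
\]
We call the positions \eqref{eq:test} in its upper right block the \emph{test positions}. Whenever $X^2=D$, multiplying out gives
\[
  G(Y)^2=H:=\begin{pmatrix}\Lambda^2&AD-\Lambda^2A&AD\Gamma+\Lambda A\Gamma\Lambda'+\Lambda E+E\Lambda'\\ 0&D&D\Gamma-\Gamma\Lambda'^2\\ 0&0&\Lambda'^2\end{pmatrix},
\]
which does not depend on $Y$. Nor does the row vector $c:=\one^\top G(Y)$, because $\one^\top A=-\one^\top$.

\emph{Step 2: Size of the entries.}
Let all entries of $Y$ lie in $[-3,3]$. Those of $X$ are then at most $\frac32m\tau$ in absolute value, and those of $A$ at most 2. So the entries of $AX$, $X\Gamma$, $\Gamma\Lambda'$ and $AX\Gamma$ are at most $6m\tau$ in absolute value. The entries of $\Lambda A$ and $E$ are within $50m\tau$ of their values at $\tau=0$. Hence $G(Y)$ is entrywise within $56m\tau<\frac12$ of its value at $\tau=0$. That value is $-1$ at the test positions and lies in $[0,2m+5]$ elsewhere.

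Thus all non-test entries of $G(Y)$ exceed $-\frac12$, and all entries are at most $5m$ in absolute value. Taking all $Y_j=\Id$ bounds the entries of $H$ by $75m^3$ and those of $c$ by $15m^2$.

\emph{Step 3: Making it stochastic.}
For $G\in\R^{N\times N}$ and a row vector $w\in\R^N$, let $S(G,w)$ be the $(N+1)\times(N+1)$ matrix with unit row sums whose first $N$ columns are
\[
  \varepsilon\begin{pmatrix}G+\one w\\ w\end{pmatrix}.
\]
Every matrix with unit row sums equals $S(G,w)$ for exactly one pair $(G,w)$. Direct multiplication gives
\begin{equation}\label{eq:Ssq}
  S(G,w)^2=S(\varepsilon G^2,\;w+\varepsilon wG).
\end{equation}
The matrix $S(G,w)$ fixes $\one$ and acts as $\varepsilon G$ modulo $\one$, so its determinant is $\det(\varepsilon G)$. Put
\[
  P(Y):=S(G(Y),\one^\top),\qquad V:=S(\varepsilon H,\;\one^\top+\varepsilon c).
\]
By Step 2, the entries in the first $N$ columns of $V$ lie in $[\varepsilon/2,2\varepsilon]$, and those in the last column exceed $\frac12$. So $V$ is positive and stochastic. It is invertible because $H$ is.

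Let $Y$ be a solution. Then $P(Y)^2=V$ by \eqref{eq:Ssq}. The test entries of $P(Y)$ are $\varepsilon\tau^3\ell_i(Y)$, and by Step 2 all other entries are at least $\varepsilon/2$. So $P(Y)$ is a stochastic root, and it is positive if $Y$ is strict. Its middle block contains the entries $\varepsilon(1+\tau jy)$.

\emph{Step 4: There are no other stochastic roots.}
Let $P=S(G,w)$ be one. By \eqref{eq:Ssq},
\begin{equation}\label{eq:Gw}
  G^2=H,\qquad w(\Id+\varepsilon G)=\one^\top+\varepsilon c .
\end{equation}
The stationary distribution $\mu$ is an average of the rows of $V$. So $\mu_t\le2\varepsilon$ for $t\le N$, and $\mu_{N+1}\ge\frac12$. By \eqref{eq:mu}, $\mu_{N+1}\,\varepsilon w_t\le\mu_t$, so $w_t\le4$. Since $P_{tt}\ge0$, we get $G_{tt}\ge-4$.

The three diagonal blocks of $H$ have disjoint spectra. The coordinate subspaces of the first block and of the first two blocks are therefore sums of generalized eigenspaces of $H$. As $G$ commutes with $H$, it preserves them, so it is block upper triangular. Its diagonal blocks square to, and hence commute with, $\Lambda^2$, $D$ and $\Lambda'^2$. The first and third are thus diagonal and agree with $\Lambda$ and $\Lambda'$ up to signs, and $G_{tt}\ge-4$ makes all signs positive. The middle one equals $X$ for some $Y$ with all $Y_j^2=\Id$.

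The difference $\Delta:=G-G(Y)$ is strictly block upper triangular, and $G\Delta+\Delta G(Y)=G^2-G(Y)^2=0$. Two blocks of this equation are
\[
  \Lambda\Delta_{12}+\Delta_{12}X=0,\qquad X\Delta_{23}+\Delta_{23}\Lambda'=0 .
\]
The eigenvalues of $X$ lie in $(-1,1)$, so $\lambda\,\Id+X$ is invertible for $\lambda\ge5$. Hence $\Delta_{12}=0$ and $\Delta_{23}=0$. The last block becomes $\Lambda\Delta_{13}+\Delta_{13}\Lambda'=0$, so $\Delta_{13}=0$ and $G=G(Y)$.

Now $\one^\top G=c$ and $\Id+\varepsilon G$ is invertible, so \eqref{eq:Gw} gives $w=\one^\top$. Thus $P=P(Y)$. Its test entries are non-negative, so $Y$ is a solution.
\end{proof}

\paragraph{Arithmetic with involutions.}
A $1\times1$ involution is a sign. A $2\times2$ involution can hold a real number together with its reciprocal. To keep all probabilities positive we need strict solutions, so we impose equations only up to a tiny tolerance. We create it by repeated squaring, as is standard in $\ER$ reductions (see e.g.\ \cite{AAM18}).

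\begin{proposition}[Involution systems are $\ER$-hard]\label{prop:inv}
From an ETR-INV instance one can compute in polynomial time two involution systems $\cal L$ and $\cal L'$, where ``all blocks equal $\Id$'' is a strict solution of $\cal L'$, such that the following holds.
\begin{itemize}\itemsep=0ex
\item If the instance is solvable, $\cal L$ has a strict solution and $\cal L'$ has a second strict solution.
\item Otherwise $\cal L$ has no solution and $\cal L'$ has no second solution.
\end{itemize}
\end{proposition}

\begin{proof}
Let the instance have $\nu\ge2$ variables and $\kappa\ge1$ equations. Replace any equation $xx=1$ by $x=1$. Let $F$ be the sum of the squared residuals of the equations. It has degree at most 4 and coefficients bounded by $9\kappa$. By (F2) we can compute $r=O(\nu+\log\kappa)$ such that $\delta:=2^{-2^r}$ satisfies
\begin{equation}\label{eq:gap}
  \min_{[1/2,2]^\nu}F\le81\kappa\delta^2\quad\Longrightarrow\quad\min_{[1/2,2]^\nu}F=0 .
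\end{equation}

All blocks of $\cal L$ are $2\times2$, written $\left(\begin{smallmatrix}\alpha&\beta\\ \gamma&*\end{smallmatrix}\right)$. Every involution has $\alpha^2+\beta\gamma=1$. Conversely, any such triple gives an involution with $*=-\alpha$.

Take blocks numbered $j=1,\dots,r$, abbreviate $\delta_0:=\frac12$ and $\delta_j:=1-\alpha_j$, and impose
\[
  \alpha_j\ge0,\qquad 0\le\beta_j\le\delta_{j-1},\qquad 0\le\gamma_j\le\delta_{j-1}.
\]
Take one more block for each variable $x$, and impose
\[
  |\alpha_x|\le\delta_r,\qquad \tfrac12-\delta_r\le\beta_x\le2+\delta_r .
\]
For the equations $x=1$, $x+y=z$ and $xy=1$ impose, respectively,
\[
  |\beta_x-1|\le\delta_r,\qquad|\beta_x+\beta_y-\beta_z|\le\delta_r,\qquad|\gamma_x-\beta_y|\le\delta_r .
\]
Write these conditions as affine inequalities, double them to clear denominators, and add the box forms. The result is an involution system $\cal L$ with coefficients in $[-6,6]$.

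If the instance is solvable, choose $\beta_j=\gamma_j=\delta_{j-1}/2$ and $\alpha_j=(1-\beta_j^2)^{1/2}$, so that all $\delta_j>0$. Choose $(\alpha_x,\beta_x,\gamma_x)=(0,x,1/x)$. This gives a strict solution.

Conversely, any solution has $\delta_j=\beta_j\gamma_j/(1+\alpha_j)\in[0,\delta_{j-1}^2]$, so $\delta_r\le\delta$. Give each variable $x$ the value in $[\frac12,2]$ nearest to $\beta_x$, which is within $\delta$ of $\beta_x$. The linear equations then have residual at most $4\delta$. For $xy=1$,
\[
  |xy-1|\le|xy-\beta_x\beta_y|+|\beta_x|\,|\beta_y-\gamma_x|+\alpha_x^2\le5\delta+3\delta+\delta .
\]
So $F\le81\kappa\delta^2$ at this point, and the instance is solvable by \eqref{eq:gap}.

To obtain $\cal L'$, add a $1\times1$ block $\zeta$ with its box forms. Replace every non-box form $\ell$ of $\cal L$ by $\ell+2(1+\zeta)$. Add the form $2y+3-4\zeta$ for every diagonal entry $y$ of an old block.

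For $\zeta=-1$, the added forms are positive on the box and the others are those of $\cal L$. For $\zeta=1$, all diagonal entries must be at least $\frac12$. A $2\times2$ involution with positive trace is $\Id$, so all blocks equal $\Id$. At that point every form of $\cal L$ is at least $-2$, so it is a strict solution of $\cal L'$.
\end{proof}

\paragraph{Putting the pieces together.}
Apply Proposition~\ref{prop:root} and then Proposition~\ref{prop:mark} to an involution system. The stationary distribution is rational and is found by linear algebra, so this takes polynomial time. Solutions of the system correspond bijectively to stochastic solutions of \eqref{eq:main}. Strict solutions give positive MDPs with uniform policy, equal $B^a$ and $B^{aa'}$, and pairwise different $B^{a++}$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) After clearing denominators, consistency is a system of polynomial equations and inequalities in $W$, so it is in $\ER$. Hardness follows from (F1) and the system $\cal L$.

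(b) Use $\cal L'$, and let $M$ be the positive rational MDP belonging to its identity solution. If the ETR-INV instance is unsolvable, $M^+$ is the only stochastic solution of \eqref{eq:main}, so (ii), (iv) and (vi) all hold. If it is solvable, another positive MDP has the same $\pi$, $B^a$, $B^{aa'}$ and a different $B^{a++}$, so all three fail.

Failure is in $\ER$: guess an MDP $W$ with the same data, and a place where it differs from $M$ in the required way. For (iv), Theorem~\ref{thm:horizon} below bounds the length of a distinguishing word by $2d^2$. We encode its letters by 0/1 variables and introduce variables for the partial products.

(c,d) Take a 3CNF formula, with distinct variables within each clause. Use one $1\times1$ block $Y_j=\pm1$ per variable, so that literals have the values $\pm Y_j$. For a clause with $b\le3$ literals, use the sum of these values plus $b-1$ as a form. It is at least 1 if the clause is satisfied, and $-1$ otherwise. Add the box forms. All solutions are strict, and they correspond bijectively to the satisfying assignments.

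For the corresponding MDP, $W^+$ contains the entries $\frac12\varepsilon(1+\tau jY_j)$. Since $d>2m$, we have $d^{-5}<\frac12\varepsilon\tau$ for all large $m$. An approximation within $d^{-5}$ therefore reveals a satisfying assignment. Running the supposed algorithm up to its time bound and checking the assignment decides 3SAT, which proves (c). The reduction preserves the number of solutions, so (F3) gives (d).

Proposition~\ref{prop:mark} describes all stochastic solutions of \eqref{eq:main}, including those with zeros. So allowing zeros changes none of these reductions.
\end{proof}

The reduction in (c) also shows that counting solutions is \#P-hard. Propositions~\ref{prop:root} and~\ref{prop:inv} have a further consequence that does not involve MDPs.

\begin{corollary}[Stochastic square roots]\label{cor:root}
Deciding whether a positive, invertible, rational stochastic matrix has a stochastic root is $\ER$-complete.
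\end{corollary}

This strengthens the NP-hardness result of \cite{BC16}. That paper also states membership in NP, with a root as the witness, which presumes that some root has a short description. For real roots of matrices with repeated eigenvalues, Corollary~\ref{cor:root} shows that membership in NP would imply $\text{NP}=\ER$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Longer Horizons}\label{sec:long}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{How many horizons carry information?}
No fixed horizon determines the next one for all MDPs \cite[App.~J]{HH22}. For fixed $d$, however, new information stops arriving after $\Theta(d^2)$ steps. The upper bound applies the classical equivalence test for weighted automata \cite{Sch61,Tze92}. The lower bound uses Wielandt's digraph \cite{Wie50}.

\begin{theorem}[Quadratic horizon]\label{thm:horizon}
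If $\EqIM(ia)$ holds for all $i<2d^2$, it holds for all $i$. If $\EqIM(i+)$ holds for all $i\le d^2$, it holds for all $i$. For every $d\ge3$ there are two irreducible aperiodic MDPs with two actions and the same positive policy that satisfy $\EqIM(ia)$ for all $i\le(d-1)^2$, but not for $i=(d-1)^2+1$.
\end{theorem}

\begin{proof}
By the case $i=1$, $(M^+)^i$ and $(W^+)^i$ have the same support for every $i$. So $\EqIM(ia)$ says that
\[
  M^w_{st}\,[(W^+)^i]_{st}-W^w_{st}\,[(M^+)^i]_{st}
\]
vanishes for all $s,t$ and all words $w$ of length $i$. This expression equals $u_s^\top Z^wv_t$, where
\[
  Z^a:=\begin{pmatrix}M^a\otimes W^+&0\\0&W^a\otimes M^+\end{pmatrix},\quad
  u_s:=\begin{pmatrix}\e_s\otimes\e_s\\ \e_s\otimes\e_s\end{pmatrix},\quad
  v_t:=\begin{pmatrix}\e_t\otimes\e_t\\ -\e_t\otimes\e_t\end{pmatrix}.
\]
It vanishes for the empty word. The spaces $\text{span}\{u_s^\top Z^w:|w|\le i\}\subseteq\R^{2d^2}$ are non-zero and grow with $i$, and they stay constant once two consecutive ones agree. They are therefore constant from $i=2d^2-1$ on. This proves the first claim.

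For $\EqIM(i+)$, the corresponding expression is entry $((s,s),(t,t))$ of
\[
  (M^a\otimes W^+-M^+\otimes W^a)\,(M^+\otimes W^+)^{i-1}.
\]
The Cayley--Hamilton theorem gives the second claim.

For the example, take the states $0,\dots,d-1$ modulo $d$. Whatever the action, a state $s\ne0$ moves to $s+1$. State 0 moves to 1 with probability $\theta\in(0,1)$, and otherwise takes the \emph{shortcut} to 2. The cycles have lengths $d$ and $d-1$, so the chain is irreducible and aperiodic. Let $\pi(0|1)=\frac13$ and $\pi(0|s)=\frac23$ for $s\ne1$.

A path of length $i$ from $s$ to $t$ with $j$ shortcuts has $i+j\equiv t-s\pmod d$. Shortcuts are at least $d-1$ steps apart. For $i\le(d-1)^2$ we thus have $j<d$, so $(s,t,i)$ determines $j$. It also determines the number of departures from 0, which is the number of multiples of $d$ in $\{s,\dots,s+i+j-1\}$. All such paths are therefore equally likely, and the $i$-step inverse model does not depend on $\theta$.

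For $i=(d-1)^2+1$ there are exactly two paths from 0 to 2. One has $j=0$ and probability $\theta^{d-1}$. The other has $j=d$ and probability $(1-\theta)^d$. Only the first visits state 1, so the word $0\dots0$ has different probabilities along them. Hence $B^{0\dots0}_{02}$ is strictly monotone in $\theta$, and any two values of $\theta$ give the required pair.
\end{proof}

\paragraph{More horizons do not make consistency easier.}
The linear relaxation of \cite[Sec.~5]{HH22} is designed for $k^i\ge d$, and the instances of Section~\ref{sec:cc} become easy once $B^{a++}$ is known. One might hope that a few more horizons always remove the difficulty. A second reduction shows that they do not. Its way of multiplying by means of parallel vectors goes back to von Staudt.

\begin{theorem}[Hardness at every horizon]\label{thm:allhard}
For $k=2$ and rational $B^a$ with entries in $[\frac14,\frac34]$, it is $\ER$-hard to distinguish the following cases.
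\begin{itemize}\itemsep=0ex
\item[Yes:] Some MDP with uniform policy has 1-step model $B^a$, and $B^w\equiv2^{-|w|}$ for all $|w|\ge2$.
\item[No:] No MDP has 1-step model $B^a$ and $B^{a+}\equiv\frac12$.
\end{itemize}
Hence consistency of the models of horizons $1,\dots,i$ is $\ER$-complete for every fixed $i\ge2$, and also for $i=\lceil\log_2d\rceil$.
\end{theorem}

\begin{proof}
Start from the second problem in (F1). Write each variable as a difference of two positive ones, move negative terms to the other side, and name all subterms. Writing equalities as $x\cdot1=z$, we get an equivalent system of equations $x+y=z$ and $xy=z$. Its \emph{symbols} are positive variables and the constant 1.

\emph{Step 1: Rules.}
Let $K$ be an unknown positive square matrix indexed by a set of \emph{core states}. For a core state $u$ and an integer vector $c$, the \emph{rule} $(u,c)$ is the vector equation
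\[
  \textstyle\sum_v c_vK_{uv}K_{v\cdot}=0 .
\]
Take core states $\mathsf E_x$, $\mathsf F_x$, $\mathsf G_{xy}$ for all symbols $x,y$, and two more, $\mathsf E'$ and $\mathsf U$. Put $\mathsf E:=\mathsf E_1$, $\mathsf F:=\mathsf F_1$, and $\varphi(v):=K_{\mathsf Ev}K_{v\cdot}$. Rules with $u=\mathsf E$ are linear relations among the vectors $\varphi(v)$. We write $v\parallel v'$ for the rule $(\mathsf U,\e_v-\e_{v'})$, which forces $\varphi(v)$ and $\varphi(v')$ to be proportional. Impose the following rules, all with $|c_v|\le2$:
\begin{itemize}\itemsep=0ex
\item[(R1)] $\varphi(\mathsf E)=\varphi(\mathsf E')$, and the rule $(\mathsf F,\,2\e_{\mathsf E}-\e_{\mathsf E'})$.
\item[(R2)] $\varphi(\mathsf G_{xy})=\varphi(\mathsf E_x)+\varphi(\mathsf F_y)$, \ $\mathsf E_x\parallel\mathsf E$, \ $\mathsf F_x\parallel\mathsf F$, \ $\mathsf G_{xx}\parallel\mathsf G_{11}$, for all $x,y$.
\item[(R3)] $\varphi(\mathsf E_x)+\varphi(\mathsf E_y)=\varphi(\mathsf E_z)$ for each equation $x+y=z$, and $\mathsf G_{1x}\parallel\mathsf G_{yz}$ for each equation $xy=z$.
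\end{itemize}

Suppose a positive $K$ satisfies them. By (R1), $K_{\mathsf{FE}'}/K_{\mathsf{FE}}=2K_{\mathsf{EE}'}/K_{\mathsf{EE}}$, so $\varphi(\mathsf E)$ and $\varphi(\mathsf F)$ are linearly independent. By (R2), each symbol $x$ gets a positive value with $\varphi(\mathsf E_x)=x\varphi(\mathsf E)$ and $\varphi(\mathsf F_x)=x\varphi(\mathsf F)$. By (R3), these values solve the system.

Conversely, given a solution, define the rows
\[
  K_{\mathsf E'\cdot}:=\one^\top,\quad K_{\mathsf E_x\cdot}:=x\one^\top,\quad K_{\mathsf F_x\cdot}:=x(\one+\e_{\mathsf E'})^\top,\quad K_{\mathsf G_{xy}\cdot}:=K_{\mathsf E_x\cdot}+K_{\mathsf F_y\cdot}.
\]
Let $K_{\mathsf Uv}:=1/K_{v\mathsf E}$ for $v\ne\mathsf U$, and $K_{\mathsf{UU}}:=1$. Then $\varphi(v)=K_{v\cdot}$, and all rules hold.

\emph{Step 2: The 1-step model.}
For each rule $(u,c)$ add four \emph{auxiliary states} $t^\pm$ and $r^\pm$. Define a matrix $C$ whose core rows are zero and whose other rows are
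\[
  C_{t^\pm\cdot}:=\pm c^\top,\qquad C_{r^\pm\cdot}:=\pm(\e_{t^+}+\e_{t^-}-2\e_u)^\top,
\]
where $c$ is padded with zeros. Let $B^0:=\frac12+\frac18C$ and $B^1:=\frac12-\frac18C$, entrywise. The MDPs with this 1-step model are $W^a=\frac12J+\frac18(-1)^aQ$, where $J$ is positive stochastic and $Q:=C\odot J$. Such an MDP has $B^{a+}\equiv\frac12$ if and only if $QJ=0$.

\emph{Step 3: $QJ=0$ yields a solution.}
Row $r^+$ of $QJ=0$ expresses $J_{u\cdot}$ as a linear combination of $J_{t^+\cdot}$ and $J_{t^-\cdot}$. Rows $t^\pm$ say $\sum_vc_vJ_{t^\pm v}J_{v\cdot}=0$. By linearity, $\sum_vc_vJ_{uv}J_{v\cdot}=0$. So the core block of $J$ satisfies every rule, and the system is solvable. Unsolvable systems therefore give the No case.

\emph{Step 4: A solution yields the Yes case.}
Let a positive $K$ satisfy the rules. Let $Kh=\lambda h$ with $h$ and $\lambda$ positive (Perron--Frobenius). Replacing $K_{uv}$ by $K_{uv}h_v/(\lambda h_u)$ preserves the rules and makes $K$ stochastic. Summing the entries of a rule now gives $\sum_vc_vK_{uv}=0$.

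Define $J$ as follows. A core row $u$ is $\frac12K_{u\cdot}$ on the core columns, and spreads the other half of its mass evenly over the auxiliary columns. For the rule $(u,c)$, rows $t^\pm$ are copies of row $u$, and rows $r^\pm$ are uniform.

Rows $r^\pm$ of $QJ$ vanish because rows $t^+$, $t^-$ and $u$ of $J$ are equal. Rows $t^\pm$ vanish on the core columns by the rule, and on the auxiliary columns because $\sum_vc_vK_{uv}=0$. So $QJ=0$. In particular $Q\one=QJ\one=0$, so the policy is uniform.

The core rows of $Q$ are zero, and the rows of each pair $t^\pm$ or $r^\pm$ are negatives of each other. So $yQ=0$ for every row vector $y$ with equal entries on each such pair. All rows of $J$ and of $Q$ have this property, hence $JQ=Q^2=0$. Expanding the product now gives $W^w=2^{-|w|}J^{|w|}$ for $|w|\ge2$.

Membership of consistency in $\ER$ follows as in Theorem~\ref{thm:hard}(a), with variables for the partial products. For $i=\lceil\log_2d\rceil$ the data still have polynomial size.
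\end{proof}

For $i=1$, consistency is a linear feasibility problem \cite[Sec.~4]{HH22} and lies in P. So the jump in complexity occurs exactly between one step and two.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary.}
With at least two actions, $p(a|ss')$ and $p(a|ss'')$ determine almost every MDP together with its policy. In the worst case, consistency is $\ER$-complete and uniqueness is $\AR$-complete. Approximating a solution is hard even when it is known to be unique. For all MDPs, generic or not, the first $O(d^2)$ horizons determine the rest.

\paragraph{Open Problems.}
Theorem~\ref{thm:generic} gives no efficient algorithm, and our hard instances are highly structured. Whether a random MDP with two actions can be recovered from $B^a$ and $B^{aa'}$ in polynomial time remains open. Theorem~\ref{thm:generic} also says nothing about sparse MDPs such as grid-worlds, which form a null set. It would be useful to know which transition graphs admit generic uniqueness. Finally, we do not know whether positive MDPs can need a quadratic horizon.

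\paragraph{Discussion.}
Short-horizon inverse models typically lose no information about the dynamics. Unless $\text{P}=\text{NP}$, however, an efficient method for extracting that information must assume something about the MDP. Our hard instances have two actions and a known uniform policy, and every state leads to state 0 with probability $\frac12$. So neither few actions, nor full support, nor fast mixing is a sufficient assumption.

\addcontentsline{toc}{section}{\refname}
\end{document}
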